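# The Data-driven Multi-item Newsvendor Problem: Tight Bounds for Hand-picked Samples

Claude

*Autonomous unpublished manuscript*

**Abstract**

De Raaij and Unneberg [6] showed that sample average approximation (SAA) solves the capacitated $k$-item newsvendor problem from polynomially many random samples. We determine how small the sample can be if the agent knows the demand distribution, picks the sample points from its support, and weights them as she likes. We require SAA on this one sample to be $(1+\varepsilon)$-optimal for every capacity. For $k\ge2$, cost asymmetry at most $\kappa$, and $\varepsilon$ below an absolute constant, the worst-case size is

$$\Theta\left(\min\left\{\frac{\kappa}{\varepsilon^2},\ \frac{k}{\sqrt\varepsilon}\ln\left(1+\Big(\frac{\kappa}{k}\Big)^{1/4}\right)\right\}\right).$$

The same size is necessary and sufficient to approximate the cost of every supply vector. In particular, optimal subset coresets for the $L_1$-median in $\mathbb R^k$ have worst-case size $\Theta(\min\{\varepsilon^{-2},k^{3/4}\varepsilon^{-1/2}\})$. Correlations matter here, although the objective depends only on the marginals: for independent demands, $O(\varepsilon^{-1}\ln\kappa)$ points suffice for SAA for every $k$.

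## 1 Introduction

A newsvendor with $k$ items and capacity $Q$ chooses a supply vector from $B_Q=\{q\in\mathbb R^k_{\ge0}:\sum_iq_i\le Q\}$. A demand vector $d$ is then drawn from a distribution $\mathcal D$ on $\mathbb R^k_{\ge0}$, which we assume to have finite means. With lost-sales penalties $b_i>0$ and holding costs $h_i>0$, her realized and expected costs are

$$f_q(d)=\sum_{i=1}^k b_i(d_i-q_i)^++h_i(q_i-d_i)^+,\qquad c(q)=\mathop{\mathbb E}_{d\sim\mathcal D}[f_q(d)].\tag{1}$$

We write $c(q)=\sum_ic_i(q_i)$ for the decomposition into items and $q^*$ for a minimizer of $c$ on $B_Q$. The *asymmetry* of the instance is $\max_i(b_i+h_i)/\min\{b_i,h_i\}$, which is at least $2$.

SAA replaces $\mathcal D$ by a sample. Suppose that demands are at most $D$ and unit costs are at most $L$. De Raaij and Unneberg [6, Theorem 9] prove that $\tilde O(k/\varepsilon^2)$ random samples then give additive error $\varepsilon L(kD+Q)$. Their proof is by uniform convergence, so one sample serves all capacities up to $Q$. They motivate the multi-item problem by correlated demands, and their experiments show the relative error growing with the asymmetry.

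We ask how far the sample size can be reduced by *any* method of choosing the sample. We therefore let the agent know $\mathcal D$, choose the sample points, and choose their weights.

**Definition 1.** A *sample of size $m$* is a probability distribution $S$ on at most $m$ points of the support of $\mathcal D$. Its empirical cost is $\hat c(q)=\mathbb E_{d\sim S}[f_q(d)]$. The sample is

- *$\varepsilon$-sufficient* if, for every $Q\ge0$, every minimizer $\hat q$ of $\hat c$ on $B_Q$ satisfies $c(\hat q)\le(1+\varepsilon)c(q^*)$;
- an *$\varepsilon$-coreset* if $|\hat c(q)-c(q)|\le\varepsilon c(q)$ for all $q\in\mathbb R^k$.

For $\varepsilon\le1$, an $(\varepsilon/3)$-coreset is $\varepsilon$-sufficient, since $(1+\varepsilon/3)/(1-\varepsilon/3)\le1+\varepsilon$.

If $\mathcal D$ is the empirical distribution of a long demand history, a sufficient sample is a weighted set of representative days that can replace the history in capacity planning. A lower bound on its size applies at once to random, importance and stratified sampling, and to every scenario reduction method that keeps a subset of the scenarios.

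### 1.1 Related Literature

For a single item of asymmetry $\kappa$, Levi et al. [15, 16] studied the relative error of SAA and obtained a sample size of order $\kappa/\varepsilon^2$ at constant confidence. For $k$ items, [6] bounds the pseudo-dimension of $\{f_q\}$ by $O(k^2)$ and conjectures a bound of $k+1$. Dinitz et al. [7] proved $O(k\log k)$ for symmetric costs. Even the conjectured value would give a sample size of $\tilde O(k/\varepsilon^2)$.

Replacing a distribution by a few of its atoms is known in stochastic programming as scenario reduction [8]. Rujeerapaiboon et al. [20] study its limits when the error is measured in Wasserstein distance. Hanneke et al. [10] measure the error, as we do, by the loss of the empirical minimizer on the selected points. They treat mean estimation, classification and regression.

When all $b_i$ and $h_i$ are equal, minimizing (1) is the $L_1$-median problem, and the closest results concern coresets. In dimension one, Huang et al. [11] construct coresets of size $\tilde O(\varepsilon^{-1/2})$, nearly matching a lower bound of Baker et al. [2]. For the *Euclidean* median, [11] gives $\tilde O(\sqrt k/\varepsilon)$, and Afshani and Schwiegelshohn [1] give $\tilde\Theta(\varepsilon^{-k/(k+1)})$ for fixed $k$. For the $L_1$-median in $\mathbb R^k$, the upper bounds we know of are $\tilde O(k/\varepsilon^2)$, from the framework of Feldman and Langberg [9], and $\tilde O(\varepsilon^{-4})$, from Jiang et al. [12] as explained in [3]. Carmel and Krauthgamer [3] show that $O(\varepsilon^{-2}\log k)$ uniform samples preserve approximate comparisons of $L_1$-costs, and [4] gives dimension-free bounds of this type for the Euclidean median. We are not aware of earlier tight bounds for $L_1$ across all dimensions, or for asymmetric costs.

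Our proofs use several known ideas. Repeated sparsification by low-discrepancy colorings appears in the work of Matoušek [18], Karnin and Liberty [13], and Reis and Rothvoss [19]. The multiscale estimate in Lemma 11 is a discrete analogue of the small-ball estimate for integrated Brownian motion [14]. Splitting the line into blocks of comparable cost is used in [11], and Hadamard matrices are used for coreset lower bounds in [5].

### 1.2 Results

All constants hidden by $O$, $\Omega$ and $\Theta$ below are absolute. Let

$$\Psi=k\ln\big(1+(\kappa/k)^{1/4}\big),\qquad M=\min\big\{\kappa/\varepsilon^2,\ \Psi/\sqrt\varepsilon\big\}.$$

**Theorem 2.** *Let $k\ge2$, $\kappa\ge2$ and $0<\varepsilon\le2^{-18}$. The least $m$ such that every $k$-item instance of asymmetry at most $\kappa$ has an $\varepsilon$-sufficient sample of size $m$ is $\Theta(M)$. The same holds for $\varepsilon$-coresets.*

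The formula has three regimes.

| Number of items | Order of the optimal sample size |
|---|---|
| $2\le k\le\kappa$ | $k\ln(2\kappa/k)/\sqrt\varepsilon$ |
| $\kappa\le k\le\kappa/\varepsilon^2$ | $\kappa^{1/4}k^{3/4}/\sqrt\varepsilon$ |
| $k\ge\kappa/\varepsilon^2$ | $\kappa/\varepsilon^2$ |

In Section 2, we prove the lower bound, even if the agent also chooses a priority order for breaking ties. For symmetric costs the bound holds on the additive scale of [6] as well. Since $c(q^*)\le c(0)\le LkD$, this settles the additive question in the same range of $k$ and $\varepsilon$. When all $b_i=h_i=L$, achieving error $\varepsilon LkD$ for all $Q\le kD$ takes $\Theta(\min\{\varepsilon^{-2},k^{3/4}\varepsilon^{-1/2}\})$ points in the worst case.

In Section 3, we prove that coresets of size $O(M)$ exist, without any bound on the demands. We also observe that $O(\kappa/\varepsilon^2)$ random draws are $\varepsilon$-sufficient with constant probability. In the third regime, hand-picking therefore gains at most a constant factor over random sampling in the worst case.

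In Section 4, we show that independent demands have sufficient samples of size $O(\varepsilon^{-1}\ln\kappa)$. The same size is achievable for every $\mathcal D$ if demand vectors outside the support are allowed, so the restriction to the support in Definition 1 is essential.

## 2 A lower bound for hand-picked samples

The empirical cost can have many minimizers, so we must say how ties are broken. We let the agent fix an ordering of the items. It may depend on $\mathcal D$ and on the sample, but not on $Q$. A minimizer *respects* the ordering if no other minimizer arises from it by moving supply from one item to an earlier one. The lexicographically largest minimizer always does. The greedy fill in Algorithm 1 of [6] is a rule of this kind.

**Theorem 3.** *There is an absolute constant $c_0>0$ such that the following holds. Let $k\ge2$, $\kappa\ge2$ and $0<\varepsilon\le2^{-16}$, and let $h_i=1/\kappa$ and $b_i=1-1/\kappa$ for all $i$. Then there is a finitely supported $\mathcal D$ with the following property. For every sample of size at most $c_0M$ and every ordering, there is a capacity $Q$ at which every minimizer $\hat q$ respecting the ordering satisfies*

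$$c(\hat q)>(1+\varepsilon)c(q^*).$$

*If $\kappa=2$, then moreover $Q\le kD$ and $c(\hat q)>c(q^*)+\varepsilon LkD$, where $L=1/2$ and $D$ is the largest demand.*

The items will come in pairs whose demands share a common level. Each of a sequence of capacities forces the agent to decide, for every pair, which item is more likely to exceed a particular level. These decisions depend only on the sample points at that level, and a sample with few such points gets many of them wrong.

We need three lemmas. The first provides the demand pattern within a level. The function $\operatorname{sgn}$ acts on each coordinate, and $\operatorname{sgn}(0)=0$.

**Lemma 4.** *There is an absolute constant $\gamma\in(0,1)$ such that, for all powers of two $1\le s\le n$, there is a matrix $H\in\{\pm1\}^{n\times s}$ with the following property. Let $u=H\mathbf 1$. Then every $v\in\mathbb R^s$ with at most $\gamma s$ nonzero entries satisfies*

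$$\|u\|_1-2\langle\operatorname{sgn}(Hv),u\rangle\ge n\sqrt s/4.$$

*Proof.* We may assume $n=s$, since stacking $n/s$ copies of a matrix multiplies both sides by $n/s$. Choose $\gamma$ with $3\gamma\ln(e/\gamma)\le1/128$ and put $\ell=\lfloor\gamma s\rfloor$. Let $H_0$ be an $s\times s$ Hadamard matrix. Let $Z$ be the set of vectors $\operatorname{sgn}(H_0v)$, where $v$ has at most $\ell$ nonzero entries.

Suppose $\ell\ge1$, and fix $\ell$ coordinates containing the support of $v$. The sets $\{i:(H_0v)_i>0\}$ and $\{i:(H_0v)_i<0\}$ are cut out by homogeneous halfspaces in $\mathbb R^\ell$. By the Sauer–Shelah lemma, each has at most $(es/\ell)^\ell$ possibilities. Hence

$$|Z|\le\binom s\ell(es/\ell)^{2\ell}\le(e/\gamma)^{3\gamma s}\le e^{s/128}.$$

The final bound also holds for $\ell=0$, when $Z=\{0\}$.

Let $\xi\in\{\pm1\}^s$ be uniform. Every $z\in Z$ has $\|H_0^{\top}z\|_2\le s$, so the sub-Gaussian maximal inequality gives

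$$\mathbb E\max_{z\in Z}\langle z,H_0\xi\rangle\le s\sqrt{2\ln|Z|}\le s^{3/2}/8.$$

Each entry of $H_0\xi$ has second moment $s$ and fourth moment at most $3s^2$. Hölder's inequality gives $\mathbb E\|H_0\xi\|_1\ge s^{3/2}/\sqrt3$. Thus some $\xi$ satisfies

$$\|H_0\xi\|_1-2\max_{z\in Z}\langle z,H_0\xi\rangle\ge s^{3/2}/4.$$

Take $H=H_0\operatorname{diag}(\xi)$. Then $u=H_0\xi$, and $\operatorname{sgn}(Hv)\in Z$ for every admissible $v$. $\square$

We now fix the parameters. Let $\bar\varepsilon=2^{16}\varepsilon\le1$ and $g=\lfloor\min\{k,\kappa\}/2\rfloor$. Let $n$ be the largest power of two not exceeding $k/(2g)$, and let $s$ be the largest power of two not exceeding $\min\{n,\bar\varepsilon^{-2}\}$. Put

$$r=\big\lfloor12\,\bar\varepsilon^{-1/2}s^{-1/4}\big\rfloor,\qquad R=2\Big\lfloor\frac r8\ln\frac\kappa g\Big\rfloor.$$

Then $r\ge12$ and $\kappa/g\ge2$, and we have

$$\frac r8\ln\frac\kappa g\le R\le\frac r4\ln\frac\kappa g,\qquad 256\,r^2\sqrt s<\frac1\varepsilon.\tag{2}$$

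Take $H$ and $u$ from Lemma 4.

**Definition 5** (The hard distribution)**.** Label $2gn$ of the items by $(a,i,\sigma)$, with $a\in[g]$, $i\in[n]$ and $\sigma\in\{\pm1\}$. The other items always have demand zero. Independently draw a uniform group $A\in[g]$, a uniform column $J\in[s]$, and a level $\Lambda\in\{0,\dots,R\}$ with $\Pr[\Lambda\ge t]=(1-1/r)^t$ for $0\le t\le R$. Set

$$d_{a,i,\sigma}=\mathbf 1\{A=a\}\left(\Lambda+\frac{1+\sigma(-1)^\Lambda H_{iJ}}2\right).$$

Distinct triples $(A,\Lambda,J)$ give distinct demand vectors. Let $p_t=g^{-1}(1-1/r)^t$ and $\pi_t=p_t-p_{t+1}=p_t/r$. By (2), $p_R\ge g^{-1}e^{-2R/r}\ge\sqrt{\kappa/g}\,/\kappa$. It follows that

$$p_t\ge1/\kappa\quad\text{and}\quad rp_t\ge R/\kappa\qquad(0\le t\le R).\tag{3}$$

For each integer $0\le t<R$, consider the capacity $Q_t=gn(2t+1)$ and the following supply vector $q^t$. In each pair $(a,i,\pm1)$, choose a sign $\sigma$ with $\sigma(-1)^tu_i\ge0$. Give that item $t+1$ units and its partner $t$ units. Unlabeled items get nothing. The total supply is exactly $Q_t$.

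**Lemma 6.** *We have $c(q^t)\le4gnr^2\pi_t$, and every $q\in B_{Q_t}$ satisfies*

$$c(q)-c(q^t)\ge\frac{\pi_t}{2s}\sum_{a,i,\sigma}|u_i|\,\big|q_{a,i,\sigma}-q^t_{a,i,\sigma}\big|.\tag{4}$$

*In particular, $q^t$ is optimal for capacity $Q_t$.*

*Proof.* By (3), the cost of a labeled item $e$ under $q^t$ is at most

$$\frac{t+1}\kappa+\mathbb E(d_e-t)^+\le\frac R\kappa+\sum_{t'=t}^Rp_{t'}\le2rp_t=2r^2\pi_t.$$

Summing over the $2gn$ labeled items gives the first claim.

Let $\lambda=p_{t+1}+\pi_t/2-1/\kappa$, which is nonnegative by (3), and let $\phi_e(x)=c_e(x)+\lambda x$. Since $q^t$ exhausts the capacity,

$$c(q)-c(q^t)\ge\sum_e\big(\phi_e(q_e)-\phi_e(q^t_e)\big).$$

The terms of unlabeled items are nonnegative. For $e=(a,i,\sigma)$, the right derivative of $\phi_e$ is $p_{t+1}+\pi_t/2-\Pr[d_e>x]$. It is at most $-\pi_t/2$ for $x<t$ and at least $\pi_t/2$ for $x\ge t+1$. For $t\le x<t+1$,

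$$\Pr[d_e>x]=p_{t+1}+\frac{\pi_t}2\Big(1+\sigma(-1)^t\frac{u_i}s\Big),$$

so the derivative there equals $-\sigma(-1)^t\pi_tu_i/(2s)$. Since $|u_i|\le s$, the function $\phi_e$ grows at rate at least $\pi_t|u_i|/(2s)$ in both directions away from $q^t_e$. This proves (4). $\square$

Now fix a sample $S$ and an ordering. Let $v^{a,t}\in\mathbb R^s$ list the sample weights of the $s$ demand vectors with group $a$ and level $t$, and let $z^{a,t}=\operatorname{sgn}(Hv^{a,t})$. Let $\tau_{a,i}$ be the sign of the earlier item in the pair $(a,i,\pm1)$. Define

$$Y_{a,t}=\|u\|_1-\langle z^{a,t},u\rangle-(-1)^t\sum_{i:\,z^{a,t}_i=0}\tau_{a,i}u_i\ \ge0.$$

**Lemma 7.** *If $\hat q$ minimizes $\hat c$ on $B_{Q_t}$ and respects the ordering, then*

$$c(\hat q)-c(q^t)\ge\frac{\pi_t}{4s}\sum_{a=1}^gY_{a,t}.$$

*Proof.* Fix $(a,i)$ and refer to the two items of this pair by their signs. Let $\hat T_\sigma(x)=\Pr_{d\sim S}[d_\sigma>x]$. This function is nonincreasing, and it is constant on $[t,t+1)$. A sample point from another group or level contributes equally to $\hat T_{+}(t)$ and $\hat T_{-}(t)$. Therefore

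$$\hat T_{+}(t)-\hat T_{-}(t)=(-1)^t(Hv^{a,t})_i.$$

Let $\sigma$ be the item with the larger value of $\hat T_\sigma(t)$, or the earlier item in case of a tie. Thus $\sigma=(-1)^tz^{a,t}_i$ if $z^{a,t}_i\ne0$, and $\sigma=\tau_{a,i}$ otherwise.

We claim that $\hat q_\sigma\ge t+1$ or $\hat q_{-\sigma}\le t$. If not, moving a small amount $\delta>0$ from item $-\sigma$ to item $\sigma$ changes $\hat c$ by at most $\delta(\hat T_{-\sigma}(t)-\hat T_\sigma(t))\le0$. Without a tie, this contradicts minimality. With a tie, it contradicts that $\hat q$ respects the ordering.

If $\sigma(-1)^tu_i<0$, then $q^t_\sigma=t$ and $q^t_{-\sigma}=t+1$. By the claim, the pair then contributes at least $\pi_t|u_i|/(2s)$ to (4). So in every case it contributes at least

$$\frac{\pi_t}{4s}\big(|u_i|-\sigma(-1)^tu_i\big).$$

Summing over all pairs proves the lemma. $\square$

*Proof of Theorem 3.* Suppose the sample has at most $\gamma gsR/4$ points. Then for some even $t<R$, levels $t$ and $t+1$ together contain at most $\gamma gs/2$ sample points. For at least $g/2$ groups $a$, both $v^{a,t}$ and $v^{a,t+1}$ therefore have at most $\gamma s$ nonzero entries.

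Fix such a group. The tie-breaking terms of $Y_{a,t}$ and $Y_{a,t+1}$ carry opposite signs, so their sum has absolute value at most $\|u\|_1$. Averaging two applications of Lemma 4 gives

$$Y_{a,t}+Y_{a,t+1}\ge\|u\|_1-\langle z^{a,t},u\rangle-\langle z^{a,t+1},u\rangle\ge n\sqrt s/4.$$

Hence $\sum_aY_{a,t'}\ge gn\sqrt s/16$ for some $t'\in\{t,t+1\}$. At capacity $Q_{t'}$, Lemma 7 and (2) yield

$$c(\hat q)-c(q^*)\ge\frac{gn\pi_{t'}}{64\sqrt s}>\varepsilon\cdot4gnr^2\pi_{t'}.\tag{5}$$

By Lemma 6, the right side is at least $\varepsilon c(q^*)$.

If $\kappa=2$, then $g=1$, $4n\ge k$, $D=R+1\le r$ and $r\pi_{t'}=p_{t'}\ge1/2$. So the right side of (5) is also at least $\varepsilon kD/2$. Moreover, $Q_{t'}\le k(t'+1/2)\le kD$.

It remains to estimate the size threshold. By (2),

$$gsR=\Omega\big(gs^{3/4}\varepsilon^{-1/2}\ln(\kappa/g)\big).$$

If $k\le\kappa$, then $k/4\le g\le k/2$, and this is $\Omega(k\ln(2\kappa/k)/\sqrt\varepsilon)$. If $k>\kappa$, then $\kappa/4\le g\le\kappa/2$ and $s=\Omega(\min\{k/\kappa,\varepsilon^{-2}\})$, and it is $\Omega(\min\{\kappa^{1/4}k^{3/4}/\sqrt\varepsilon,\ \kappa/\varepsilon^2\})$. In both cases it is $\Omega(M)$. $\square$

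## 3 Reweighting the sample: a matching upper bound

**Theorem 8.** *For $k\ge1$ and $0<\varepsilon\le1$, every $k$-item instance of asymmetry at most $\kappa$ has an $\varepsilon$-coreset of size $O(M)$.*

We first obtain size $O(\kappa/\varepsilon^2)$ by sampling. We then show that a constant fraction of any $n\ge128$ sample points can be removed at relative error $O(\Psi^2/n^2)$, and we iterate.

In this section, demands may be negative. Coresets are preserved by rescaling a coordinate, which rescales $b_i$ and $h_i$, and by reflecting it, which swaps them. We may thus assume

$$b_i+h_i=1,\qquad1/\kappa\le h_i\le1/2.$$

Let $F_i(y)=\Pr[d_i\le y]$ and $T_i=1-F_i$. Then

$$c_i(t)=h_i\int_{-\infty}^tF_i+b_i\int_t^\infty T_i,\tag{6}$$

and the right derivative of $c_i$ is $h_i-T_i$. Let $\mu$ minimize $c$ over $\mathbb R^k$. For a sample $S$, put

$$G_i(y)=\Pr_{d\sim S}[d_i>y]-T_i(y),\qquad\Delta_i(t)=\int_{\mu_i}^tG_i.$$

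Integrating the difference of the derivatives of $\hat c$ and $c$ gives

$$\hat c(q)-c(q)=\hat c(\mu)-c(\mu)-\sum_i\Delta_i(q_i).\tag{7}$$

### 3.1 A bound independent of the number of items

**Lemma 9.** *There is an $\varepsilon$-coreset of size $3\lceil4\kappa/\varepsilon^2\rceil$.*

*Proof.* Let $\rho_i=h_iF_i+b_iT_i>0$. By (6),

$$\Big|\int_{\mu_i}^{q_i}\rho_i\Big|\le c_i(q_i)+c_i(\mu_i)\le2c_i(q_i).\tag{8}$$

Define $X(S)=\sum_i\int_{\mathbb R}G_i^2/\rho_i$, a convex function of $S$. By Cauchy–Schwarz,

$$\sum_i|\Delta_i(q_i)|\le\sqrt{2X(S)\,c(q)}.\tag{9}$$

Let $S$ be the empirical distribution of $n=\lceil4\kappa/\varepsilon^2\rceil$ independent draws. Then $\mathbb E\,G_i^2=F_iT_i/n$. Also,

$$\frac{F_iT_i}{\rho_i}\le\frac{\min\{h_iF_i,b_iT_i\}}{h_ib_i}\le2\kappa\min\{h_iF_i,b_iT_i\}.$$

With (6), this gives $\mathbb E\,X(S)\le2\kappa c(\mu)/n$. Furthermore, $\mathbb E\,\hat c(\mu)=c(\mu)$.

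The mean of the integrable random vector $(\hat c(\mu),X(S))\in\mathbb R^2$ lies in the convex hull of its values. By Carathéodory's theorem, it is a convex combination of three of them. The corresponding mixture of three samples has $\hat c(\mu)=c(\mu)$ and, by convexity, $X\le2\kappa c(\mu)/n$. By (7) and (9), its error at $q$ is at most $\sqrt{4\kappa/n}\,c(q)\le\varepsilon c(q)$. $\square$

The same computation covers plain random sampling. For $n\ge144\kappa/\varepsilon^2$ draws, Markov's inequality gives $X(S)\le\varepsilon^2c(\mu)/18$ with probability at least $3/4$. In that event, $\hat c(q)-c(q)$ is within $\varepsilon c(q)/3$ of a constant for all $q$. A constant shift does not affect minimizers, so the sample is $\varepsilon$-sufficient.

### 3.2 Removing a constant fraction of the points

A *constraint* on a vector $x$ is an inequality $|\langle v,x\rangle|\le\lambda\|v\|_2$ with $\lambda\ge0$. Its *price* is $e^{-\lambda^2/16}$. In particular, a homogeneous linear equation has price $1$.

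**Theorem 10** (Lovett and Meka [17], modified)**.** *Given countably many constraints on $\mathbb R^N$ of total price at most $N/16$, some $x\in[-1,1]^N$ satisfies all of them and has at least $N/2$ coordinates in $\{\pm1\}$.*

The partial coloring lemma of [17] gives this for finitely many constraints, with $N/2$ coordinates of absolute value at least $1-\delta$ for arbitrarily small $\delta>0$. The stated form follows by compactness.

Suppose now that $\mathcal D$ has $n$ atoms $d^1,\dots,d^n$ with weights $w_1,\dots,w_n$. The set $J=\{j:w_j\le2/n\}$ has at least $n/2$ elements. Call $x\in[-1,1]^J$ *balanced* if $\sum_{j\in J}x_jw_j=0$. A balanced $x$ defines a sample, obtained by replacing $w_j$ with $(1+x_j)w_j$ for $j\in J$. For this sample,

$$G_i(y)=\sum_{j\in J}x_jw_j\mathbf 1\{d^j_i>y\}=-\sum_{j\in J}x_jw_j\mathbf 1\{d^j_i\le y\}.\tag{10}$$

The next two lemmas concern a single item $i$. We omit its index from $b,h,F,T,G,\Delta$ and $d^j$.

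**Lemma 11.** *Let $I=[t_0,t_1]$ and $p,\zeta>0$. Suppose that $T\le p$ throughout the interior of $I$, or that $F\le p$ throughout it. Then there are constraints of total price at most*

$$68\min\Big\{\Big(\frac p{n\zeta^2}\Big)^{1/3},\ \Big(\frac p\zeta\Big)^{1/2}\Big\}$$

*such that every balanced $x$ satisfying them has $|\Delta(t)-\Delta(t')|\le28\zeta|I|$ for all $t,t'\in I$.*

*Proof.* Use the first expression in (10) if $T\le p$, and the second otherwise. Each increment of $\Delta$ within $I$ is then a linear form in $x$. The atoms that occur in these forms have total weight at most $p$, and so do the atoms in the interior of $I$.

We use the following observation. Let $K\subseteq I$ be a closed interval and $t\in K$. The difference at $t$ between $\Delta$ and its chord over $K$ has the form

$$\sum_{j\in J:\ d^j\in\operatorname{int}K}x_jw_j\xi_j,\qquad|\xi_j|\le|K|,\tag{11}$$

where the $\xi_j$ do not depend on $x$. Indeed, atom $j$ contributes to $\Delta$ a piecewise linear function whose slope changes only at $d^j$, and there by $-x_jw_j$.

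For an integer $N\ge1$, define a partition $\mathcal P_N$ of $I$ as follows. Cut $I$ into $N$ equal parts. Also cut wherever the cumulative weight of the atoms in $\operatorname{int}I$ first reaches one of $p/N,2p/N,\dots,(N-1)p/N$. There are at most $2N$ cells. Each has length at most $|I|/N$, and its interior has weight at most $p/N$. Moreover, $\mathcal P_1=\{I\}$ and $\mathcal P_{2N}$ refines $\mathcal P_N$.

We give two families of constraints, each of which forces $|\Delta(t)-\Delta(t_0)|\le14\zeta|I|$ on $I$. The cheaper one proves the lemma.

*First family.* If $p\le\zeta$, no constraint is needed, because $|G|\le p$ on $\operatorname{int}I$. Otherwise, let $N=\lceil\sqrt{p/\zeta}\,\rceil$ and require the increment of $\Delta$ over each cell of $\mathcal P_N$ to vanish. The price is at most $2N\le4\sqrt{p/\zeta}$. By (11), $|\Delta(t)-\Delta(t_0)|\le p|I|/N^2\le\zeta|I|$.

*Second family.* Let $r=(p/(n\zeta^2))^{1/3}$, and let $N$ range over $1,2,4,\dots$. Let $\Delta^{(N)}$ be the piecewise linear interpolant of $\Delta$ on $\mathcal P_N$, and let $\Delta^{(1/2)}$ be the constant $\Delta(t_0)$.

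The function $\Delta^{(N)}-\Delta^{(N/2)}$ vanishes at $t_0$ and is linear on each cell of $\mathcal P_N$. Its largest absolute value is therefore attained at one of the at most $2N$ right endpoints of cells. By (11) and $w_j\le2/n$, its value at such a point is a linear form in $x$ of Euclidean norm at most

$$\frac{2|I|}N\sqrt{\frac2n\cdot\frac{2p}N}=4\zeta|I|\Big(\frac rN\Big)^{3/2}.$$

For $N=1$ this bound holds directly, since $\Delta(t_1)-\Delta(t_0)$ has norm at most $|I|\sqrt{2p/n}$.

Constrain each of these forms, with $\lambda=0$ if $N\le r$ and $\lambda=N/r$ if $N>r$. Using $e^{-y}\le1/y$, the total price is at most

$$\sum_{N\le r}2N+\sum_{N>r}2N\cdot\frac{16r^2}{N^2}\le4r+64r.$$

Since $\Delta^{(N)}\to\Delta$ uniformly on $I$, these constraints imply

$$|\Delta(t)-\Delta(t_0)|\le4\zeta|I|\sum_{N>r}(r/N)^{1/2}\le14\zeta|I|.\qquad\square$$

We next turn this local additive estimate into a relative estimate on the whole line.

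**Lemma 12.** *For every $\eta>0$, there are constraints of total price*

$$O\left(\frac1{\sqrt\eta}\ln\Big(1+\Big(\frac\kappa{n\sqrt\eta}\Big)^{1/3}\Big)\right)$$

*such that every balanced $x$ satisfying them has $|\Delta(t)|=O(\eta\,c_i(t))$ for all $t\in\mathbb R$.*

*Proof.* Translate so that $\mu_i=0$, and let $a=c_i(0)$. If $a=0$, the demand for this item is constant and $\Delta\equiv0$. So assume $a>0$.

By optimality, $T\le h$ on $[0,\infty)$ and $T\ge h$ on $(-\infty,0)$. Let $\nu=\min\{y:T(y)\le1/2\}$, so that $\nu\le0$. Put

$$\alpha=\big(\kappa/(n\eta^2)\big)^{1/3},\qquad\beta=\eta^{-1/2}.$$

We cover each of $[0,\infty)$, $[\nu,0]$ and $(-\infty,\nu]$ by intervals $I_0,I_1,\dots$. We apply Lemma 11 to $I_l$ at price $O(\min\{2^{-l/6}\alpha,\beta\})$. This gives the claimed total, because

$$\sum_{l\ge0}\min\{2^{-l/6}\alpha,\beta\}=O\big(\beta\ln(1+\alpha/\beta)\big).$$

*The range $t\ge0$.* Let $t_l=(2^l-1)a/h$ and $I_l=[t_l,t_{l+1}]$. By (6), $T(y)\le2a/y$ for $y>0$. Together with $T\le h$, this gives $T\le4h2^{-l}$ on $I_l$. Take $p=4h2^{-l}$ and $\zeta=\eta h$. The price is $O(\min\{2^{-l/3}\alpha,\beta\})$. For $t\in I_l$,

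$$|\Delta(t)|\le28\eta ht_{l+1}\le28\eta(2ht+a)=O(\eta c_i(t)),$$

since $c_i(t)\ge a$ and $c_i(t)\ge h\int_0^tF\ge ht/2$.

*The range $\nu\le t<0$.* Let $V(t)=a+\int_t^0T$. By (6), $V(t)\le3c_i(t)$. Both $T$ and $V$ are nonincreasing, and $TV\ge ha$. So the sets

$$E_l=\{t\in[\nu,0):2^lha\le T(t)V(t)<2^{l+1}ha\}$$

are intervals that partition $[\nu,0)$ from right to left. On each of them, both $T$ and $V$ vary by a factor of at most $2$.

For nonempty $E_l$, let $I_l$ be its closure, and take $p=p_l=\sup_{E_l}T$ and $\zeta=\eta p_l$. Intervals of length zero need no constraints. In this range $a\ge h\int_t^0F\ge h|t|/2$, so

$$V(t)\le a+|t|T(t)\le3aT(t)/h.$$

On $E_l$ we thus have $3aT^2/h\ge2^lha$, which gives $p_l\ge2^{l/2}h/\sqrt3$. The price is therefore

$$O\big(\min\{(n\eta^2p_l)^{-1/3},\beta\}\big)=O\big(\min\{2^{-l/6}\alpha,\beta\}\big).$$

For $t\in E_l$,

$$|\Delta(t)|\le28\eta\sum_{l'\le l}p_{l'}|I_{l'}|\le56\eta\,V(\inf E_l)\le112\eta\,V(t)=O(\eta c_i(t)).$$

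*The range $t<\nu$.* Let $a'=c_i(\nu)>0$, $t_l=\nu-(2^l-1)a'$ and $I_l=[t_{l+1},t_l]$. By (6), $F(\nu-y)\le\kappa a'/y$ for $y>0$. So $F\le p$ on $I_l$, where $p=\min\{1,2\kappa2^{-l}\}$. With $\zeta=\eta$, the price is $O(\min\{2^{-l/3}\alpha,\beta\})$. For $t\in I_l$,

$$|\Delta(t)|\le|\Delta(\nu)|+28\eta\big(2(\nu-t)+a'\big).$$

The previous cases give $|\Delta(\nu)|=O(\eta a')$. Convexity gives $c_i(t)\ge a'$, and (6) gives $c_i(t)\ge b\int_t^\nu T\ge(\nu-t)/4$. Hence $|\Delta(t)|=O(\eta c_i(t))$. $\square$

**Lemma 13.** *If $\mathcal D$ has $n\ge128$ atoms, there is a sample of size at most $7n/8$ with $|\hat c(q)-c(q)|\le O(\Psi^2/n^2)\,c(q)$ for all $q\in\mathbb R^k$.*

*Proof.* Let $\eta=(C\Psi/n)^2$ for an absolute constant $C\ge2$ chosen below. Impose the constraints of Lemma 12 for all $k$ items, together with the two equations

$$\sum_{j\in J}x_jw_j=0,\qquad\sum_{j\in J}x_jw_jf_\mu(d^j)=0.$$

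To bound the price, let $\theta=(\kappa/k)^{1/4}$. Since $2\Psi\ge k\min\{\theta,1\}$,

$$1+\Big(\frac\kappa{n\sqrt\eta}\Big)^{1/3}=1+\Big(\frac\kappa{C\Psi}\Big)^{1/3}\le1+\max\{\theta,\theta^{4/3}\}\le(1+\theta)^{4/3}.$$

The total price is therefore at most

$$2+O\Big(\frac n{C\Psi}\,k\ln(1+\theta)\Big)=2+O(n/C).$$

For $C$ large enough, this is at most $n/32\le|J|/16$.

Theorem 10 gives an $x$ that satisfies all constraints and has at least $n/4$ coordinates in $\{\pm1\}$. The constraints are symmetric, so after possibly replacing $x$ by $-x$, at least $n/8$ coordinates equal $-1$. These atoms get weight zero.

The first equation says that $x$ is balanced, and the second says that $\hat c(\mu)=c(\mu)$. By (7) and Lemma 12, $|\hat c(q)-c(q)|\le\sum_i|\Delta_i(q_i)|=O(\eta\,c(q))$. $\square$

*Proof of Theorem 8.* Start with an $(\varepsilon/4)$-coreset of size $O(\kappa/\varepsilon^2)$ from Lemma 9. Let $m_0=\max\{128,C'\Psi/\sqrt\varepsilon\}$ for a large absolute constant $C'$. While the current sample has more than $m_0$ atoms, apply Lemma 13 with that sample in the role of $\mathcal D$.

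The sizes decrease geometrically. The relative errors of these steps therefore sum to $O(\Psi^2/m_0^2)$, which is at most $\varepsilon/4$ for large $C'$. All errors together sum to at most $\varepsilon/2$. The final empirical cost thus lies between $(1-\varepsilon/2)c$ and $e^{\varepsilon/2}c\le(1+\varepsilon)c$.

Since $\Psi\ge\ln2$, we have $m_0=O(\Psi/\sqrt\varepsilon)$. The final size is at most $m_0$ and at most the initial size, so it is $O(M)$. $\square$

*Proof of Theorem 2.* Theorem 8, applied with $\varepsilon/3$, gives both upper bounds. Theorem 3 gives the lower bound for sufficient samples. An $\varepsilon$-coreset is $3\varepsilon$-sufficient, so Theorem 3 applied with $3\varepsilon$ gives the lower bound for coresets. $\square$

For the $L_1$-median, take $\kappa=2$. Rescaling all weights does not change the minimizers of $\hat c$. The lower bound therefore also holds for subset coresets whose nonnegative weights need not sum to one.

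## 4 The role of correlations

The expected cost (1) depends only on the marginals of $\mathcal D$. The size of the smallest sufficient sample depends on the joint distribution as well.

**Proposition 14.** *Let $0<\varepsilon\le1$. If the demands of the items are independent and the asymmetry is at most $\kappa$, there is an $\varepsilon$-sufficient sample of size $O(\varepsilon^{-1}\ln\kappa)$.*

*Proof.* Use the normalization and notation of Section 3. Let $\eta=\varepsilon/6$ and $\omega(y)=\max\{1/\kappa,\min\{y,1-y\}\}$. The function $\rho_i$ is a convex combination of $h_i$ and $b_i$, and also of $F_i$ and $T_i$. Hence $\rho_i\ge\omega(F_i)$.

Divide $[0,1]$ into $O(\eta^{-1}\ln\kappa)$ closed intervals $K$ with $|K|\le\eta\min_K\omega$. To do so, use equal steps up to $1/\kappa$ and geometric steps up to $1/2$, and then reflect.

For each $K$, with midpoint $y_K$, give weight $|K|$ to the vector whose $i$-th coordinate is $\min\{x:F_i(x)\ge y_K\}$. By independence, this vector lies in the support of $\mathcal D$.

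The sample's distribution function for item $i$ at $x$ is the total length of the intervals with $y_K\le F_i(x)$. Thus $|G_i|\le\eta\,\omega(F_i)\le\eta\rho_i$. By (7) and (8), $\hat c(q)-c(q)$ is within $\varepsilon c(q)/3$ of a constant for all $q$. So the sample is $\varepsilon$-sufficient. $\square$

For $k\ge\kappa/\varepsilon^2$ and $\varepsilon\le2^{-16}$, compare the distribution of Definition 5 with the product of its marginals. They have the same cost function and the same optimal supplies at every capacity. The first requires $\Omega(\kappa/\varepsilon^2)$ hand-picked points, while $O(\varepsilon^{-1}\ln\kappa)$ suffice for the second.

Independence was used only to place the quantile vectors in the support. The same construction therefore works for every $\mathcal D$ if synthetic demand vectors are allowed. We do not claim that Proposition 14 is tight.
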